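\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\Z}{\mathbf{Z}}

\title{\textbf{An elementary proof of sure screening for\\ single-index hazard rate models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
\noindent The FAST statistic of Gorst-Rasmussen and Scheike ranks features by their marginal association with a right-censored survival time. Their main theorem says that, in single-index hazard rate models, thresholding this statistic retains every relevant feature even when the dimension grows exponentially in a power of the sample size. The original proof rests on empirical process theory. We give a short proof, with the same tail condition and the same dimension, in which the only concentration result is Hoeffding's inequality. It uses two facts: the survivors at an event time form an independent sample, and different events have risk sets of different sizes. The argument also identifies the critical value of the threshold constant. Three points in the original formulation need to be made precise, and we show by examples that the statement fails otherwise.
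\end{abstract}

\section{Introduction}
When features far outnumber observations, it is common to begin an analysis by discarding those whose marginal association with the response is weak. Such a procedure has the sure independent screening (SIS) property if all relevant features are kept with probability tending to one. \cite{FL} established this property for linear models, and \cite{FS} for generalized linear models. For censored survival times, \cite{GS}, henceforth GS, introduced the `Feature Aberration at Survival Times' (FAST) statistic. Their Theorem~1 asserts its SIS property in single-index hazard rate models.

The FAST statistic is not a sum of independent terms, because each term involves an average over a risk set. GS control this average uniformly in time, using a maximal inequality for Vapnik--Chervonenkis classes \citep{Pollard}, a version of Talagrand's inequality \citep{Massart} and symmetrization. We know of no other proof of their theorem. In related problems, \cite{LL} also use empirical processes, while \cite{YBS} discretize time and apply Bernstein's inequality. \cite{Huang} have a martingale bound for the Cox score at the true parameter. It does not cover the FAST statistic, which is the Cox score at zero under a possibly different model. The general screening theory of \cite{ZL12,ZL14} has short proofs, but takes a lower bound on the population score as an assumption. \cite{XLY} obtain sure screening for a different, Gehan-type statistic.

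In this note we examine the risk set average only at the event times. Given that $r$ individuals are at risk, it is essentially a mean of $r$ independent variables, so its error is of order $r^{-1/2}$. Each value of $r$ occurs for at most one event, and hence the errors contribute a term of order $n^{-1}\sum_{r\le n}r^{-1/2}\le 2n^{-1/2}$. A direct calculation then shows that the population statistic is a nonzero multiple of the covariance between feature and risk score.

Several ingredients are borrowed. The division into a stochastic and a population problem, the decomposition \eqref{eq:split} and the truncation level are from GS. Our sign argument extends an observation that they make for administrative censoring in their Section~2.2. The use of a linear conditional mean goes back to \cite{Brillinger} and \cite{LD}, and \cite{Zhu} screen with the covariances in \eqref{eq:cov}. Conditioning on the set of survivors is a classical device, familiar from the estimation of mean residual life \citep{Yang}.

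\section{The FAST statistic and its population version}
Consider a survival time $T$, a censoring time $C$ and a vector $\Z=(Z_1,\ldots,Z_{p_n})^\top$ of standardized features. Follow-up ends at a fixed time $\tau>0$, so we replace $C$ by $C\wedge\tau$ throughout. Put $X:=T\wedge C$ and $\Delta:=1(T\le C)$. The data $(X_i,\Delta_i,\Z_i)$, $i=1,\ldots,n$, are independent copies of $(X,\Delta,\Z)$, whose distribution may depend on $n$.

For an integrable function $V$ of the features, with value $V_i$ for individual $i$, define
\[
\bar V(t):=\frac{\sum_{k=1}^n V_k1(X_k\ge t)}{\sum_{k=1}^n1(X_k\ge t)},\qquad e_V(t):=E(V\mid X\ge t),
\]
and
\begin{equation}\label{eq:def}
d(V):=n^{-1}\sum_{i=1}^n\Delta_i\{V_i-\bar V(X_i)\},\qquad
\delta(V):=E[\Delta\{V-e_V(X)\}].
\end{equation}
The FAST statistic has components $d_j:=d(Z_j)$, and its population version has components $\delta_j:=\delta(Z_j)$. These are the quantities of GS, with the counting process integrals evaluated at their jumps.

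\section{Sure screening with the FAST statistic}
\subsection{Single-index hazard rate models}
Let $W:=\Z^\top\boldsymbol\alpha^0$ be the risk score. Given $\Z$, suppose that $T$ has hazard rate $\lambda(t,W)$, for a fixed continuous function $\lambda\colon[0,\infty)\times\mathbb R\to[0,\infty)$. Thus
\[
P(T\le t\mid\Z)=F(t,W),\qquad F(t,w):=1-\exp\Big\{-\int_0^t\lambda(s,w)\,\mathrm ds\Big\}.
\]
For a threshold $\gamma_n>0$, the relevant, detectable and selected features are
\[
\M^n:=\{j:\alpha^0_j\ne0\},\qquad \M^n_\delta:=\{j:\delta_j\ne0\},\qquad
\widehat\M^n_d:=\{j:|d_j|>\gamma_n\}.
\]
We take $\M^n$ to be nonempty, as there is otherwise nothing to prove. The SIS property is the statement $P(\M^n\subseteq\widehat\M^n_d)\to1$. There are three principal assumptions; the regularity conditions and the proof are in the appendix.

\begin{assumption}\label{a:mon}
For every $t>0$, the function $F(t,\cdot)$ is strictly monotonic.
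\end{assumption}
\begin{assumption}\label{a:lin}
$E(\Z\mid W)=\mathbf bW$ for some $\mathbf b\in\mathbb R^{p_n}$.
\end{assumption}
\begin{assumption}\label{a:cens}
For every $j\in\M^n$, the censoring time $C$ is independent of $(T,Z_j)$.
\end{assumption}

Censoring may still depend on irrelevant features. The link function and the censoring distribution turn out to affect the signal only through the number
\begin{equation}\label{eq:theta}
\theta_n:=E\Big\{g(C)+\Delta\frac{g(X)}{S(X)}\Big\},\quad\text{where }
g(t):=\frac{E\{WF(t,W)\}}{E(W^2)},\quad S(t):=P(T\ge t).
\end{equation}

\begin{theorem}\label{thm}
Let Assumptions \ref{a:mon}--\ref{a:cens} and conditions A--C of the appendix hold. Suppose that there are constants $l_0,l_1,\eta,s_0,c_1>0$ and $\kappa<1/2$ such that
\begin{align}
P(|Z_j|>s)&\le l_0\exp(-l_1s^\eta), && s\ge s_0,\ 1\le j\le p_n,\label{eq:tail}\\
|\cov(Z_j,W)|&\ge c_1n^{-\kappa}, && j\in\M^n.\label{eq:signal}
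\end{align}
\begin{enumerate}
\item[(i)] We have $\theta_n\ne0$ and $\delta_j=\theta_n\cov(Z_j,W)$ for $j\in\M^n$. Hence $\M^n\subseteq\M^n_\delta$, and
\[
c_*:=\liminf_{n\to\infty}\,n^\kappa\min_{j\in\M^n}|\delta_j|\ \ge\ c_1\liminf_{n\to\infty}|\theta_n|.
\]
The right-hand side is positive whenever $\liminf_nE|W|>0$.
\item[(ii)] If $\log p_n=o\{n^{(1-2\kappa)\eta/(\eta+2)}\}$, then $\max_{j\le p_n}|d_j-\delta_j|=o_P(n^{-\kappa})$. With $\gamma_n=c_2n^{-\kappa}$, the SIS property then holds for every $0<c_2<c_*$ and fails for every $c_2>c_*$.
\end{enumerate}
\end{theorem}

In particular, if the risk score does not degenerate, the SIS property holds for some constant $0<c_2\le c_1/2$ and for every smaller one. This is the conclusion of Theorem~1 of GS.

\subsection{Relation to the original formulation}
Our statement is more explicit than that of GS on three points. On each, the most literal reading of the original is false. In the examples, $U_1,U_2,U_3$ are independent symmetric random signs and $\tau=1$. The features are bounded, and Assumptions \ref{a:mon}--\ref{a:lin} and conditions A--C hold. Our comments and numbering refer to the arXiv text of GS.

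\medskip\noindent\emph{The threshold constant.} GS take $\gamma_n=c_2n^{-\kappa}$ for some constant $c_2\le c_1/2$. By Theorem~\ref{thm}, every such constant works if $\liminf|\theta_n|>1/2$. In general $c_2$ must be smaller. For example, let $p_n=1$, $Z_1=U_1$, $W=6Z_1$, $\lambda(t,w)=\mathrm e^w$ and $C=1$. Then \eqref{eq:signal} holds with $\kappa=0$ and $c_1=6$, but $|d_1|\le2<c_1/2$ for every sample.

\medskip\noindent\emph{Degenerate risk scores.} The proof in GS uses a bound $|\delta_j|\ge k_1|\cov(Z_j,W)|$ with $k_1>0$ free of $n$. The constant comes from their Lemma~4, and its uniformity tacitly requires $E\{W^21(W^2\le1)\}$ to be bounded away from zero. This implies our condition $\liminf E|W|>0$, which is automatic if the law of $W$ does not depend on $n$. Some condition of this kind is needed. Change the previous example by taking $W=n^{-\kappa}Z_1$ with $0<\kappa<1/2$, and $\lambda(t,w)=\exp(w^3)$. Then $\cov(Z_1,W)=n^{-\kappa}$ and $S(1)\ge\exp(-\mathrm e)$, while uniformly in $t\le1$,
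\[
g(t)=\tfrac12n^\kappa\{F(t,n^{-\kappa})-F(t,-n^{-\kappa})\}=O(n^{-2\kappa}).
\]
So $\theta_n\to0$ and $c_*=0$, and by part (ii) no constant $c_2>0$ works. Note that part (ii) itself makes no nondegeneracy assumption. It yields the SIS property in every case in which some constant $c_2>0$ does.

\medskip\noindent\emph{Censoring.} In their Assumption~3, GS let $C$ depend on $(T,\Z)$ only through the irrelevant features. We read this as independence from survival and from the relevant features, which is how they describe it in their Discussion and use it in their Lemma~5. One might instead read it as conditional independence given the irrelevant features. Together with their Assumption~4, that relevant and irrelevant features are independent, this implies our Assumption~\ref{a:cens}. On its own it is not enough. Take
\[
\Z=\big(U_1,\ U_2,\ U_3(U_1-U_2)/\sqrt2\big)^\top,\quad W=Z_1+Z_2,\quad\lambda(t,w)=\mathrm e^w,\quad C=1(Z_3\ne0).
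\]
Here $E(\Z\mid W)=(W/2,W/2,0)^\top$, both relevant features have covariance 1 with $W$, and $C$ is a function of the irrelevant feature. However, the individuals followed beyond time zero are exactly those with $W=0$. Among them, $Z_1$ is centered and independent of $T$. Therefore $\delta_1=0$, and $\M^n\not\subseteq\M^n_\delta$.

\section{Discussion}
The proof in GS passes through five lemmas. The proof below has one, and it uses no maximal inequality, no concentration of suprema, no symmetrization and no martingale. It never has to show that the risk sets are large, since small risk sets are too few to matter. The population calculation uses neither integration by parts nor differentiability of the link function.

The price is a factor $n+1$ in the tail bound of Lemma~\ref{lem}. This does not affect the rate, because $\log n$ is negligible beside any positive power of $n$. Indeed, \eqref{eq:unif} gives the exponential bound of Lemma~3 of GS, which is also the stochastic input to their results on model size and on the Aalen model.

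\section*{Appendix: proofs}
The regularity conditions are those of GS. As in their proofs, the constants do not depend on $n$.
\begin{enumerate}
\item[\textbf{A.}] Each $Z_j$ has mean 0 and variance 1.
\item[\textbf{B.}] $P(X\ge\tau)\ge m$ for a constant $m>0$.
\item[\textbf{C.}] $E(W^2)\le v$ for a constant $v<\infty$.
\end{enumerate}
We use the inequality of \citet[Theorem~2]{Hoeffding} in the following form. If $\xi_1,\ldots,\xi_r$ are independent and each takes values in an interval of length $2b$, then
\begin{equation}\label{eq:H}
P\Big\{\Big|\sum_{k=1}^r(\xi_k-E\xi_k)\Big|>bx\sqrt r\Big\}\le2\mathrm e^{-x^2/2},\qquad x>0.
\end{equation}
The lemma makes no use of the regression model or of the censoring mechanism.

\begin{lemma}\label{lem}
If $T$ has a continuous distribution and $|V|\le K$, then for all $x>0$,
\[
P\{|d(V)-\delta(V)|>4K(1+x)n^{-1/2}\}\le2(n+1)\mathrm e^{-x^2/2}.
\]
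\end{lemma}
\begin{proof}
Write
\begin{equation}\label{eq:split}
d(V)=n^{-1}\sum_{i=1}^n\Delta_i\{V_i-e_V(X_i)\}-n^{-1}\sum_{i=1}^n\Delta_i\{\bar V(X_i)-e_V(X_i)\}.
\end{equation}
The first average has independent terms in $[-2K,2K]$ with mean $\delta(V)$. By \eqref{eq:H}, it is within $2Kxn^{-1/2}$ of $\delta(V)$, except with probability at most $2\mathrm e^{-x^2/2}$.

For the second average, fix $i$ and let $R_i:=|\{k:X_k\ge X_i\}|$. Condition on $X_i=t$ and on the set $\{k\ne i:X_k\ge t\}$. Since individuals are independent, the $R_i-1$ variables $V_k$ indexed by this set are conditionally independent. Each has the law of $V$ given $X\ge t$, and so has mean $e_V(t)$. Apply \eqref{eq:H} to them, and bound the remaining term $|V_i-e_V(t)|$ by $2K$. Except with probability at most $2\mathrm e^{-x^2/2}$,
\begin{equation}\label{eq:risk}
|\bar V(X_i)-e_V(X_i)|\le\frac{Kx\sqrt{R_i-1}+2K}{R_i}\le\frac{K(x+2)}{\sqrt{R_i}}.
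\end{equation}
Almost surely the event times are distinct, so the numbers $R_i$ with $\Delta_i=1$ are distinct elements of $\{1,\ldots,n\}$. Consequently,
\[
\sum_{i=1}^n\Delta_iR_i^{-1/2}\le\sum_{r=1}^nr^{-1/2}\le2\sqrt n.
\]
If \eqref{eq:risk} holds for all $i$, the second average in \eqref{eq:split} is therefore at most $2K(x+2)n^{-1/2}$ in absolute value. A union bound over the $n+1$ exceptional events completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(i)]
Fix $j\in\M^n$ and put $\sigma_j:=\cov(Z_j,W)$. By \eqref{eq:signal}, $E(W^2)>0$. Multiplying the identity in Assumption~\ref{a:lin} by $W$ and taking expectations gives $b_j=\sigma_j/E(W^2)$. Hence
\begin{equation}\label{eq:cov}
E\{Z_j1(T\le t)\}=E\{Z_jF(t,W)\}=b_jE\{WF(t,W)\}=\sigma_jg(t).
\end{equation}
Since $C$ is independent of $(T,Z_j)$, $Z_j$ is centered and $T$ has no atoms, it follows that
\[
E(\Delta Z_j)=\sigma_jE\{g(C)\},\qquad e_{Z_j}(t)=E(Z_j\mid T\ge t)=-\sigma_jg(t)/S(t),\quad t\le\tau.
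\]
Substituting in \eqref{eq:def} gives $\delta_j=\theta_n\sigma_j$.

By Assumption~\ref{a:mon}, the continuous function $t\mapsto F(t,1)-F(t,0)$ has no zero in $(0,\tau]$. Thus $F(t,\cdot)$ is monotonic in the same direction for all these $t$. As $E(W)=0$, we have
\[
E(W^2)g(t)=E[W\{F(t,W)-F(t,0)\}],
\]
so $g$ does not change sign on $[0,\tau]$. There is then no cancellation in \eqref{eq:theta}, and
\begin{equation}\label{eq:lower}
|\theta_n|\ge P(C=\tau)|g(\tau)|\ge\frac m v\,E\{|W|\,|F(\tau,W)-F(\tau,0)|\}>0.
\end{equation}
Finally, suppose that $E|W|\ge2u$ for a constant $u>0$ and all large $n$. Then $E\{|W|1(|W|>u)\}\ge u$. By monotonicity, \eqref{eq:lower} gives $|\theta_n|\ge(mu/v)\min_\pm|F(\tau,\pm u)-F(\tau,0)|$, which is positive and free of $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(ii)]
Set
\[
a:=n^{(1-2\kappa)\eta/(\eta+2)},\qquad K:=a^{1/\eta},\qquad q:=l_0\mathrm e^{-l_1a},
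\]
so that $K(a/n)^{1/2}=n^{-\kappa}$. Take $n$ so large that $K\ge s_0$. Fix $j\le p_n$ and let $V:=Z_j1(|Z_j|\le K)$. By \eqref{eq:tail}, $P\{d_j\ne d(V)\}\le nq$. The functional $\delta$ is linear, and condition B gives $|e_U(t)|\le E|U|/m$ for any integrable $U$ and $t\le\tau$. Thus, by the Cauchy--Schwarz inequality,
\[
|\delta_j-\delta(V)|\le(1+m^{-1})E\{|Z_j|1(|Z_j|>K)\}\le(1+m^{-1})\sqrt q=o(n^{-\kappa}).
\]
Given $\varepsilon>0$, apply Lemma~\ref{lem} with $x=\varepsilon\sqrt a$, for which $4K(1+x)n^{-1/2}=4(\varepsilon+a^{-1/2})n^{-\kappa}$. A union bound over $j$ shows that, for large $n$,
\begin{equation}\label{eq:unif}
P\Big(\max_{j\le p_n}|d_j-\delta_j|>5\varepsilon n^{-\kappa}\Big)\le p_n\big\{2(n+1)\mathrm e^{-\varepsilon^2a/2}+nl_0\mathrm e^{-l_1a}\big\}.
\end{equation}
The right-hand side tends to zero because $\log(np_n)=o(a)$. This proves the first claim, and so
\[
n^\kappa\min_{j\in\M^n}|d_j|=n^\kappa\min_{j\in\M^n}|\delta_j|+o_P(1).
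\]
The event $\M^n\subseteq\widehat\M^n_d$ occurs exactly when the left-hand side exceeds $c_2$. Its probability therefore tends to one if $c_2<c_*$, and tends to zero along a subsequence if $c_2>c_*$.
\end{proof}

\end{document}
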